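# Buffered Aloha with Exponential Backoff: The Exact Delay-Stable Region for Two Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper determines when the queueing delay of a two-node buffered Aloha network with Exponential Backoff has finite moments. The nodes have independent Bernoulli arrivals and infinite buffers, and a packet that has collided $k$ times is transmitted with probability $q^k$. No independence between the queues is assumed. For every $0<q<1$, every pair of positive input rates and every integer $s\ge1$, we give a closed-form necessary and sufficient condition for the $s$-th moment of the delay to be finite. With equal input rates, the mean delay is finite exactly when the aggregate rate is below
$$\tfrac12\Big(1+q+q^2-\sqrt{(1+q+q^2)^2-8q^2}\Big).$$
This threshold is about 0.360 for $q=1/2$ and tends to 1 as $q\to1$. The decomposition criterion of Dai and Lee, evaluated for two nodes, is neither necessary nor sufficient.

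We also show that the same condition decides whether the two-node delay under *K*-Exponential Backoff stays bounded as the cutoff phase *K* grows.

*Index Terms*—Slotted Aloha, exponential backoff, queueing delay, delay-stable region, capture phenomenon, coupled queues

## I. INTRODUCTION

A buffered Aloha network with Exponential Backoff can carry all of its input and still have infinite mean queueing delay. Dai and Lee [1], [2] call such a network *quasi-stable*. They define the *delay-stable region* as the set of retransmission factors $q$ for which the mean delay is finite. This paper finds that region exactly for two nodes.

The analysis in [1] decomposes the network into independent queues whose transmissions succeed with a common probability $p$. Finite mean delay then requires
$$q>\sqrt{1-p}, \tag{1}$$
which leads in [1] to a limit of about 0.3 on the aggregate input rate of a large network. Liew, Zhang and Chen [3] derived a condition of the same kind. The authors of [1] observe that correlation among the queues becomes significant near the limit, and they leave the delay-stable region of a large network undetermined.

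Without decomposition, less is known. For a constant transmission probability, the two-node network is the classical solvable case. Its stability region is due to Tsybakov and Mikhailov [4], and its symmetric mean delay to Sidi and Segall [5]. For binary Exponential Backoff, Goodman *et al.* [6] proved positive recurrence at small input rates, including aggregate rates up to 0.3 for two identical nodes. Further stability and instability bounds appear in [7] and [8]. Borgonovo and Cesana [9] studied two nodes near capacity and evaluated the maximum throughput as 0.6096 for $q=1/2$. Barletta and Borgonovo [10] proved that, with saturated buffers, one node eventually captures the channel. With infinitely many nodes, backoff is unstable at every positive rate [11], [12]. We know of no earlier exact condition for finite delay in the Exponential Backoff model of [1], even for two nodes.

We obtain such a condition for every integer moment of the delay, and we settle the boundary of the region as well. The condition comes from the capture phenomenon. A node that clears a long queue locks out the other node, which accumulates a queue and later captures the channel in turn. Each round multiplies the backlog by a random factor. Moment thresholds of this type are familiar from random difference equations [13] and from polling systems with random parameters [14]. The new points here are that all integer moments of the factor have a closed form, and that the contention between captures does not move the threshold.

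For two nodes, the result shows how far the figures of [1] can be improved. Every aggregate input rate below 1 can be carried by two identical nodes with finite mean delay, provided $q$ is large enough. At $q=1/2$, on the other hand, (1) admits input rates whose true mean delay is infinite. Our theorems cover two nodes and the retransmission-probability model only. They make no claim about larger networks, for which the figure 0.3 was derived, or about contention windows.

Section II states the results for Exponential Backoff and compares them with (1). Section III treats a finite cutoff phase, and Section IV concludes. The proofs are in Appendices I–IV.

## II. QUEUEING DELAY OF EXPONENTIAL BACKOFF

### A. Network Model

Fix $0<q<1$ and put $r=1/q$. At the start of a slot, node $i\in\{1,2\}$ has $Q_i$ packets in an infinite FIFO buffer. Its head-of-line (HOL) packet is in phase $k_i$, with $k_i=0$ if $Q_i=0$.

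Each busy node transmits independently with probability $q^{k_i}$. A lone transmission succeeds and resets that node's phase to 0. A collision raises each phase by one, up to the cutoff phase $K\ge1$. Exponential Backoff is the case $K=\infty$. At the end of the slot, node $i$ receives a packet with probability $\lambda_i\in(0,1)$, independently of everything else. The aggregate input rate is $\hat\lambda=\lambda_1+\lambda_2$.

We call the node that succeeded last the *holder*, $h$, and the other node the *rival*, $\bar h$. A success by the rival is a *handover*. Write
$$A=Q_h,\quad B=Q_{\bar h},\quad u=r^{k_h},\quad w=r^{k_{\bar h}},\quad N=A+B+w. \tag{2}$$
Every success leaves $u=1$, and every collision involves both nodes, so $u\le w$ at all times. The states $z=(Q_1,Q_2,k_1,k_2,h)$ with $u\le w$ form a Markov chain $Z_t$. Only finitely many of them have $N$ below any given bound.

Let $o$ be the empty state with $h=1$. It can be reached from every state, so the chain has a single closed communicating class, and we work on that class. If the chain is positive recurrent, $\pi$ denotes its stationary distribution and $T$ the stationary queueing delay of an input packet, including the slot of its successful transmission. Otherwise all moments of $T$ are taken to be infinite.

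### B. Delay-Stable Region

For an integer $m\ge1$ and $0<x<q^m$, define
$$S_m(x)=\sum_{l=0}^m\binom ml\prod_{j=1}^l\frac{1-q^j}{q^j-x},\qquad \Phi_m(x)=\Big(\frac{x}{1-x}\Big)^mS_m(x). \tag{3}$$
The function $\Phi_m$ is continuous and increases strictly from 0 to $\infty$ on this interval.

**Theorem 1.** *For two nodes with Exponential Backoff and any integer $s\ge1$, $\mathrm E[T^s]<\infty$ if and only if*
$$\max(\lambda_1,\lambda_2)<q^{s+1}\quad\text{and}\quad\Phi_{s+1}(\lambda_1)\,\Phi_{s+1}(\lambda_2)<1. \tag{4}$$

The following heuristic explains (3); the proof does not rely on it. A holder with a long queue $A$ occupies the channel for about $t=A/(1-\lambda_h)$ slots. Every attempt of the rival fails during this time, which leaves
$$\mathrm E[w^l]\approx \frac{t^l}{l!}\prod_{j=1}^{l}(r^j-1).$$
Afterwards, each attempt of the rival collides with probability $\lambda_h$. Its remaining wait then has $l$-th moment about $l!\,w^l/\prod_{j\le l}(1-\lambda_hr^j)$, so its total wait has $m$-th moment about $t^mS_m(\lambda_h)$. Its queue grows at rate $\lambda_{\bar h}$ throughout. Two rounds therefore multiply the $m$-th moment of the backlog by $\Phi_m(\lambda_1)\Phi_m(\lambda_2)$. A backlog lasts for a time proportional to its size, which accounts for the choice $m=s+1$.

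For the mean delay, (3) reduces to
$$\Phi_2(x)=\frac{x^2(1-q+q^2-x)}{(1-x)(q-x)(q^2-x)}. \tag{5}$$

**Corollary 1.** *For two nodes with Exponential Backoff and $\lambda_1=\lambda_2$, the mean queueing delay is finite if and only if*
$$\hat\lambda<\hat\lambda_D(q)=\frac{1+q+q^2-\sqrt{(1+q+q^2)^2-8q^2}}{2}. \tag{6}$$
*Equivalently, for $0<\hat\lambda<1$ the delay-stable region is the nonempty interval*
$$S_D^{Exp}=\left(\frac{\hat\lambda+\sqrt{\hat\lambda^2+4\hat\lambda(1-\hat\lambda)(2-\hat\lambda)}}{2(2-\hat\lambda)},\ 1\right). \tag{7}$$

Proof: The denominator of (5) minus its numerator is $q\,[2x^2-(1+q+q^2)x+q^2]$. The bracket is positive at $x=0$ and equals $q^3(q-1)<0$ at $x=q^2$. Hence (4) holds exactly when $x=\hat\lambda/2$ is below the smaller root, which is (6).

As a function of $q$, twice the bracket is $(2-\hat\lambda)q^2-\hat\lambda q-\hat\lambda(1-\hat\lambda)$. This has one positive root, is negative at $q=(\hat\lambda/2)^{1/2}$, and is positive at $q=1$. This gives (7). □

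Call $(\nu_1,\nu_2)\in(0,q^m)^2$ a *critical pair of order $m$* if $\Phi_m(\nu_1)\Phi_m(\nu_2)=1$. The next theorem gives the rate at which the delay diverges near such a pair.

**Theorem 2.** *For two nodes with Exponential Backoff, fix $q$, an integer $s\ge1$ and a critical pair $(\nu_1,\nu_2)$ of order $s+1$. If $\lambda_i=\theta\nu_i$, then*
$$\mathrm E[T^s]=(1-\theta)^{-1+o(1)}\qquad\text{as }\theta\uparrow1.$$

The proof also shows that the chain is positive recurrent when $\hat\lambda<q$ (Lemma 6 with $m=1$), and that $\hat\lambda_D(q)<q$ (Lemma 5). Two identical nodes are therefore quasi-stable throughout the interval $\hat\lambda_D(q)\le\hat\lambda<q$.

### C. Comparison with Decomposition

For $n$ identical nodes of rate $\lambda$, decomposition gives $p=(1-\lambda/p)^{n-1}$ [2, Eq. (11)]. With $n=2$ this is $p(1-p)=\lambda$, and the desired stable point is the larger root. Criterion (1) then predicts the threshold $\hat\lambda=2q^2(1-q^2)$ when $q^2\le1/2$, and $\hat\lambda=1/2$ otherwise. Table I compares this prediction with Theorem 1.

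Table I. THRESHOLDS OF THE AGGREGATE INPUT RATE FOR TWO IDENTICAL NODES.

| $q$ | Finite mean, by (1) | Finite mean, exact | Finite variance, exact |
|---|---|---|---|
| $1/4$ | 0.117 | 0.103 | 0.031 |
| $1/2$ | 0.375 | 0.360 | 0.224 |
| $1-e^{-1}$ | 0.480 | 0.533 | 0.414 |
| $4/5$ | 0.500 | 0.763 | 0.713 |

The error has both signs. At $q=1/2$ the exact threshold is $(7-\sqrt{17})/8$, so (1) is not sufficient. At the factor $q=1-e^{-1}$ studied in [1], it is not necessary. As $q\to1$, the exact threshold approaches twice the predicted one.

## III. QUEUEING DELAY OF *K*-EXPONENTIAL BACKOFF

The simulations in [1, Table I] show a mean delay that hardly depends on $K$ in light traffic and grows rapidly with $K$ in heavy traffic. For two nodes, (4) is the exact dividing line between bounded and unbounded growth.

**Theorem 3.** *For two nodes with K-Exponential Backoff, fix $q$, $\lambda_1$, $\lambda_2$ and an integer $s\ge1$.*

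1) *If (4) holds, there are finite constants $K_0$ and $C$ such that $\mathrm E[T^s]\le C$ for all $K\ge K_0$.*
2) *If (4) fails, then $\mathrm E[T^s]\to\infty$ as $K\to\infty$.*

A large cutoff phase is chosen in [1] to protect the network against a growing population. Theorem 3 identifies the input rates at which this protection has a bounded cost in delay when only two nodes are active.

## IV. CONCLUSIONS

For two buffered nodes with Bernoulli arrivals and probability-based Exponential Backoff, the closed-form condition (4) decides whether each integer moment of the queueing delay is finite. It also decides whether that moment stays bounded as the cutoff phase grows. The threshold is set by alternating captures of the channel, which a single probability of success does not describe.

The proof uses two special features. A node cannot collide while its only rival is silent, and geometric retransmission times give the polynomial identities of Lemma 2. The first fails for three or more nodes, and the second does not carry over to contention windows. We leave the exact regions in those cases open.

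## APPENDIX I. QUEUEING DELAY AND QUEUE LENGTH

We write $f\asymp f'$ if each side is at most a constant multiple of the other.

**Lemma 1.** *If the chain is positive recurrent, then $\mathrm E[T^s]\asymp\pi(N^s)$. The constants depend only on $s$ and on a positive lower bound for the input rates, and not on $K\le\infty$.*

Proof: Let $T_i$ be the delay of a packet at node $i$. A packet that arrived at the end of slot $-t$ is present at the start of slot 0 exactly when its delay is at least $t$. This event is independent of the later arrivals at node $i$, since they affect nothing until the packet leaves. Counting the $s$-element subsets of the queue by their oldest member gives the distributional Little's law (cf. [1, Eq. (71)]):
$$\mathrm E_\pi\binom{Q_i}{s}=\lambda_i^s\sum_{t\ge1}\Pr\{T_i\ge t\}\binom{t-1}{s-1}=\lambda_i^s\,\mathrm E\binom{T_i}{s}.$$
Since $T\ge1$, we obtain $\mathrm E[T^s]\asymp1+\pi(Q_1^s+Q_2^s)$.

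It remains to bound $\pi(w^s)$. Suppose that $r^{k_i}\ge y\ge2$. Node $i$ stays silent for the next $\lfloor y/2\rfloor$ slots with probability at least $1/2$. Independently, it receives at least $\lfloor\lambda_i\lfloor y/2\rfloor\rfloor$ packets in those slots with probability at least $1/2$. By stationarity,
$$\pi\{r^{k_i}\ge y\}\le4\,\pi\{Q_i\ge\lfloor\lambda_i\lfloor y/2\rfloor\rfloor\}.$$
Integrating against $sy^{s-1}dy$ completes the proof. □

## APPENDIX II. DRIFT ESTIMATES

In Appendices II and III, $K=\infty$. Fix an integer $m\ge1$. By the monotonicity of $\Phi_m$, there is a unique $\theta>0$ such that
$$\lambda_i=\theta\nu_i,\qquad(\nu_1,\nu_2)\text{ a critical pair of order }m. \tag{8}$$
For $m=s+1$, condition (4) says that $\theta<1$.

The drift of a function $f$ is $Df(z)=\mathrm E_z[f(Z_1)]-f(z)$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on the state. For a fixed critical pair, the constants in this appendix depend on $\theta$ only through a positive lower bound.

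### A. The Main Test Function

For $0<\nu<q^m$ and $0\le l\le m$, define
$$H_l(x,w)=\sum_{k=0}^l\frac{w^kx^{l-k}}{(l-k)!}\prod_{j=k+1}^l(r^j-1),\qquad p_l=\frac{m!}{(m-l)!}\prod_{j=1}^l\frac1{1-\nu r^j},$$
$$P_\nu(x,y,w)=\sum_{l=0}^mp_l\,(x+y)^{m-l}H_l(x,w).$$
The test function is
$$V(z)=F_h(A,B,w)=\Phi_m(\nu_{\bar h})^{1/2}\,P_{\nu_h}\Big(\frac A{1-\nu_h},\frac B{\nu_{\bar h}},w\Big). \tag{9}$$

**Lemma 2.** *$F=F_h$ is a homogeneous polynomial of degree $m$ with nonnegative coefficients. It satisfies $F\asymp N^m$, $\partial_BF\asymp N^{m-1}$, and*
$$(\nu_h-1)\partial_AF+\nu_{\bar h}\partial_BF+\frac{F(A,B,rw)-F(A,B,w)}w=0, \tag{10}$$
$$\nu_h\partial_AF+\nu_{\bar h}\partial_BF+\frac{F(0,B,0)-F(0,B,w)}w=0\quad\text{at }A=0, \tag{11}$$
$$F_{\bar h}(B,0,0)=F_h(0,B,0). \tag{12}$$

Proof: Let $\nu=\nu_h$ and $P=P_\nu$. The coefficients of $P$ are nonnegative, and those of $x^m$, $y^m$ and $w^m$ are positive. So are those of $x^{m-1}$, $y^{m-1}$ and $w^{m-1}$ in $\partial_yP$. This gives the two estimates.

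Comparing coefficients shows that $\partial_xH_l=[H_l(x,rw)-H_l(x,w)]/w$. Hence
$$\partial_xP-\partial_yP=\frac{P(x,y,rw)-P(x,y,w)}w,$$
which is (10).

At $x=0$ we have $P=\sum_lp_ly^{m-l}w^l$. Use the last identity to eliminate $\partial_xP$ from (11). Up to a positive constant factor, the left side of (11) becomes
$$\sum_{l=1}^my^{m-l}w^{l-1}\big[(m-l+1)p_{l-1}-(1-\nu r^l)p_l\big]=0.$$

Finally, $P_\nu(0,y,0)=y^m$ and $P_\nu(x,0,0)=S_m(\nu)x^m$. The two sides of (12) are thus
$$\Phi_m(\nu_h)^{1/2}\,\Phi_m(\nu_{\bar h})\,(B/\nu_{\bar h})^m\qquad\text{and}\qquad\Phi_m(\nu_{\bar h})^{1/2}(B/\nu_{\bar h})^m.$$
They agree because the pair is critical. □

Define
$$\Gamma=(\lambda_h-\nu_h)\partial_AF_h+(\lambda_{\bar h}-\nu_{\bar h})\partial_BF_h.$$
By (8) and Lemma 2,
$$\Gamma=(\theta-1)\Gamma_0,\qquad\Gamma_0\asymp N^{m-1}. \tag{13}$$
We will show that $DV$ equals $\Gamma$ up to an error of order
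$$\mathcal E=\frac{N^{m-1}}w+\mathbf 1_{\{u>1\}}\Big(N^{m-1}+\frac Jw\Big),\qquad J=(A+B)^m-A^m-B^m. \tag{14}$$

**Lemma 3.** *There is a constant $C_0$ such that, in every state,*
$$|DV-\Gamma|\le C_0\,\mathcal E,\qquad\mathrm E_z|V(Z_1)-V(z)|\le C_0(N^{m-1}+\mathcal E).$$

Proof: Changing each queue by at most one changes $F_h$ by $O(N^{m-1})$. The remainder after its first-order Taylor expansion is $O(N^{m-2})$, which is $O(N^{m-1}/w)$ because $w\le N$. There are four cases.

1) *$B=0$.* Then $u=w=1$, and neither a collision nor a handover is possible. Both $\Gamma$ and the increment of $V$ are $O(N^{m-1})=O(\mathcal E)$.

2) *$A>0$, $B>0$ and $u=1$.* The holder transmits. With probability $1/w$ it collides and $w$ becomes $rw$; otherwise it succeeds. Thus
$$DV=(\lambda_h-1)\partial_AF+\lambda_{\bar h}\partial_BF+\frac{F(A,B,rw)-F(A,B,w)}w+O(N^{m-1}/w).$$
Subtracting (10) gives the first bound.

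3) *$A=0$ and $B>0$.* A handover occurs with probability $1/w$. By (12), the new value of $V$ is then $F(0,B,0)+O(N^{m-1})$. Thus
$$DV=\lambda_h\partial_AF+\lambda_{\bar h}\partial_BF+\frac{F(0,B,0)-F(0,B,w)}w+O(N^{m-1}/w).$$
Subtracting (11) gives the first bound.

In cases 2) and 3), the increment of $V$ is $O(wN^{m-1})$ if the rival transmits and $O(N^{m-1})$ otherwise. This gives the second bound.

4) *$u>1$.* Both nodes are busy. Apply (12) to both choices of holder. It shows that the homogeneous polynomial $F_{\bar h}(B,A,0)-F_h(A,B,0)$ has no term in $A^m$ or $B^m$, so it is $O(J)$. Since $u\le w$, the increment of $V$ is $O(wN^{m-1}+J)$ if the rival transmits, which has probability $1/w$. Otherwise it is $O(N^{m-1})$. Both bounds follow. □

### B. Control of the Error

The next lemma bounds the accumulated effect of contention. The infinite product in its proof plays the role of the capture probability estimated in [10, Lemma III.4]. Potentials that combine queue lengths with the quantities $r^{k_i}$ are standard in this subject; see [7], [8].

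**Lemma 4.** *Let $0<\eta<1$, $\varepsilon>0$ and $\sigma=\max(m-2+\eta,0)$. There is a function $U$ with $0\le U\le CN^m$ such that*
$$DU\le-\mathcal E+\varepsilon N^\sigma+CN^{m-2}, \tag{15}$$
$$U\le C\big(N^m/w+N^{m-1+\eta}\big)\quad\text{when }u=1. \tag{16}$$
*Here $C$ may depend on $\eta$ and $\varepsilon$.*

Proof: We construct one function for each of the three terms of (14). The holder and the rival transmit with probabilities $a=\mathbf 1_{\{A>0\}}/u$ and $b=\mathbf 1_{\{B>0\}}/w$. A handover has probability $\chi=b(1-a)$.

*Step 1: the term $\mathbf 1_{\{u>1\}}J/w$.* Let $d=k_{\bar h}-k_h\ge0$, and put
$$\beta(d)=\prod_{j\ge d}(1+q^j)^{-1},\qquad g=1-\beta(d).$$
Then $\beta$ is increasing, $\beta(0)>0$, and $g\le q^d/(1-q)\le Cu/w$.

A collision leaves $d$ unchanged, and a success by the holder raises it by $k_h$. So $g$ can increase only at a handover. If $u>1$, then $b=q^da\le a$, and hence $\chi\le q^da(1-b)$. Since $\beta(d+1)-\beta(d)=q^d\beta(d)$, we have
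$$a(1-b)\,[\beta(d+1)-\beta(d)]\ge\beta(d)\,\chi\qquad\text{when }u>1. \tag{17}$$
A handover raises $g$ by at most $\beta(d)-\beta(0)$. By (17),
$$Dg\le-\beta(0)\chi\le-\beta(0)(1-q)/w\qquad\text{when }u>1.$$
When $u=1$, either $A>0$ and $Dg=0$, or $A=0$ and $J=0$.

Let $U_1=Jg$. The function $J$ is symmetric in the two queues, so it changes by $O(N^{m-1})$ in any slot. The expected next value of $g$ is at most $g+1/w$. Therefore
$$DU_1\le-c\,\mathbf 1_{\{u>1\}}\frac Jw+CN^{m-1}\Big(\frac1w+\mathbf 1_{\{u>1\}}\Big). \tag{18}$$

*Step 2: the term $\mathbf 1_{\{u>1\}}N^{m-1}$.* Let $Y=A+B+4mw$ and $U_2=(u-1)Y^{m-1}$. After any success, $U_2=0$. A collision has probability at most $1/(uw)$ and leaves $U_2\le CuN^{m-1}$.

An idle slot leaves $U_2\le(u-1)(Y+2)^{m-1}$. If $u>1$, it has probability at most $1-1/u$. Since $Y\ge4mu$,
$$\Big(1-\frac1u\Big)\Big(1+\frac2Y\Big)^{m-1}\le e^{-1/(2u)}\le1-\frac1{4u}.$$
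Also $(u-1)/u\ge1-q$ when $u>1$. It follows that
$$DU_2\le-c\,\mathbf 1_{\{u>1\}}N^{m-1}+CN^{m-1}/w. \tag{19}$$

*Step 3: the term $N^{m-1}/w$.* Put $\kappa=5/\beta(0)$, and define the bounded positive functions
$$\varphi_i=\begin{cases}\kappa g+w^{-\eta}+\mathbf 1_{\{B=0\}},&i=h,\\ \kappa-2+w^{-\eta},&i=\bar h.\end{cases}$$
We claim that
$$D\varphi_i\le-c\,(\chi+w^{-1-\eta})\qquad\text{whenever }Q_i>0. \tag{20}$$

If $B=0$, then $i=h$, $w=1$ and $\chi=0$, and $D\varphi_i=-\lambda_{\bar h}$. So (20) holds in this case.

Suppose that $B>0$. A collision lowers $\varphi_i$ by $(1-q^\eta)w^{-\eta}$, and an idle slot does not change it. Successes have the following effects.

- If $i=\bar h$, a success by the holder does not change $\varphi_i$. A handover takes it from at least $\kappa-2$ to at most $\kappa(1-\beta(0))+2=\kappa-3$.
- If $i=h$ and $u=1$, a success by the holder does not change $\varphi_i$, and $\chi=0$.
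- If $i=h$ and $u>1$, a handover changes $\varphi_i$ by at most $\kappa\beta(d)-1$. By (17), successes by the holder contribute at most $-\kappa\beta(d)\chi$ to the drift.

In each case,
$$D\varphi_i\le-\chi-(1-q^\eta)w^{-\eta}ab.$$
Since $\chi+ab=1/w$, this proves (20).

Let $U_3=\sum_iQ_i^{m-1+\eta}\varphi_i$. Each power of $Q_i$ changes by $O(N^\sigma)$ in a slot, so
$$DU_3\le-c\,\max(A,B)^{m-1+\eta}\,w^{-1-\eta}+CN^\sigma. \tag{21}$$

*Step 4: combination.* By (18) and (19), some positive combination $U'$ of $U_1$ and $U_2$ satisfies $DU'\le-\mathcal E+C'N^{m-1}/w$. Set $U=U'+\delta U_3$, with $\delta>0$ so small that the last term of (21) contributes at most $\varepsilon N^\sigma$.

Let $0<\delta'\le1/3$. If $w<\delta'N$, then $\max(A,B)\ge N/3$. The first term of (21) then contributes at most
$$-c\,\delta\,3^{-m}(\delta')^{-\eta}N^{m-1}/w,$$
which cancels $C'N^{m-1}/w$ once $\delta'$ is small enough. If $w\ge\delta'N$, then $C'N^{m-1}/w\le(C'/\delta')N^{m-2}$. This proves (15).

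The bound $U\le CN^m$ is immediate. When $u=1$, we have $U_2=0$ and $g\le C/w$, which gives (16). □

## APPENDIX III. PROOFS OF THEOREMS 1 AND 2

Let $\tau=\min\{t\ge1:Z_t=o\}$, and write
$$\Psi_\alpha(z)=\mathrm E_z\sum_{t<\tau}N(Z_t)^\alpha.$$
We use the standard drift criteria for an irreducible countable chain [15, Chs. 11 and 14]. Suppose that $L,f,f'$ are finite nonnegative functions with $DL\le-f+f'$. Then:

- (F1) $\mathrm E_z\sum_{t<\tau}f(Z_t)\le L(z)+\mathrm E_z\sum_{t<\tau}f'(Z_t)$.
- (F2) If $\inf f>0$ and $f'$ has finite support, the chain is positive recurrent.
- (F3) If the chain is positive recurrent, then $\pi(f)\le\pi(f')$.

Each state leads to $o$ along a fixed path of positive probability. Hence the expected number of visits to a given finite set before $\tau$ is bounded uniformly in the initial state. The bound is also uniform over input rates in a compact subset of $(0,1)^2$.

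Two further lemmas precede the proofs.

**Lemma 5.** *For $m\ge2$ and $0<x<q^m$, $\Phi_{m-1}(x)^{1/(m-1)}<\Phi_m(x)^{1/m}$.*

Proof: The numbers $\zeta_l=(1-q^l)/(q^l-x)$ increase strictly for $1\le l\le m$. Put $S_0=1$, and let $0\le j<m$. By Pascal's rule, $S_{j+1}/S_j$ is the mean of $1+\zeta_{l+1}$ under weights proportional to $\binom jl\zeta_1\cdots\zeta_l$.

For $j\ge1$, the ratio $\binom{j-1}l/\binom jl=1-l/j$ decreases strictly in $l$. By Chebyshev's sum inequality, the mean therefore increases strictly with $j$. So does $S_j^{1/j}$, which is the geometric mean of the first $j$ ratios $S_1/S_0,\dots,S_j/S_{j-1}$. □

**Lemma 6.** *Let $m\ge1$, and let $\theta<1$ in (8). Then the chain is positive recurrent, and*
$$\pi(N^{m-1})\le C,\qquad\Psi_{m-1}(z)\le CN(z)^m.$$
*For a fixed critical pair, $C$ is uniform over $\theta$ in a compact subset of $(0,1)$.*

Proof: Let $L=V+C_0U$, so that $0\le L\le CN^m$. By (13) and Lemmas 3 and 4,
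$$DL\le-c(1-\theta)N^{m-1}+C_0\varepsilon N^\sigma+CN^{m-2}, \tag{22}$$
where $c$ and $C_0$ do not depend on $\varepsilon$. Take $\eta=1/2$. Since $\sigma\le m-1$, a small enough $\varepsilon$ gives
$$DL\le-cN^{m-1}+C\,\mathbf 1_{\{N\le N_0\}} \tag{23}$$
for some $N_0$ and new constants $c,C$. Now apply (F1)–(F3). □

**Proof of Theorem 1.** Put $m=s+1\ge2$. If $\theta<1$, Lemmas 1 and 6 give $\mathrm E[T^s]<\infty$.

For the converse, suppose that the chain is positive recurrent and that $M=\pi(N^{m-1})$ is finite. By Lemma 1, it suffices to show that $\theta<1$.

*Step 1: reaching deep phases.* Let $\gamma=\lambda_1\lambda_2q(1-q)^2$. Starting from $o$, two arrivals, a collision and a success lead to a state with $u=1$ and $w=r$. This has probability at least $\gamma$.

Now start from any state with $u=1$ and $w=r^k$, where $k\ge1$. With probability at least $(1-q)\lambda_h$, the rival's next transmission falls after the current slot and immediately follows an arrival at the holder. That transmission collides. With probability at least $q(1-q)$, the holder then transmits alone in the next slot. The result is a state with $u=1$ and $w=r^{k+1}$, and the rival has been busy throughout.

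Hence an excursion from $o$ reaches $\{u=1,\ w=r^k\}$ with probability at least $\gamma^k$. We have $\Psi_{m-1}(o)=M\,\mathrm E_o\tau$. By the strong Markov property, that set contains a state $z_k$ with
$$\Psi_{m-1}(z_k)\le\gamma^{-k}M\,\mathrm E_o\tau<\infty. \tag{24}$$

*Step 2: summing the drift of $V$.* Take $U$ from Lemma 4 with $\varepsilon=1$ and any $\eta\in(0,1)$. By (F1),
$$\mathrm E_{z_k}\sum_{t<\tau}\mathcal E(Z_t)\le U(z_k)+C\Psi_{m-2+\eta}(z_k)<\infty.$$
By the second bound of Lemma 3, the absolute increments of $V$ before $\tau$ have a finite expected sum. Therefore
$$V(o)-V(z_k)=\mathrm E_{z_k}\sum_{t<\tau}DV(Z_t).$$
Substituting $DV\ge\Gamma-C_0\mathcal E$ gives
$$V(z_k)-C_0U(z_k)-V(o)\le\mathrm E_{z_k}\sum_{t<\tau}\big(CN^{m-2+\eta}-\Gamma\big)(Z_t).$$
Now use $V\asymp N^m$, (16) and $N(z_k)\ge r^k$. For all sufficiently large $k$,
$$cN(z_k)^m\le\mathrm E_{z_k}\sum_{t<\tau}\big(CN^{m-2+\eta}-\Gamma\big)(Z_t). \tag{25}$$

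*Step 3: excluding $\theta>1$.* If $\theta>1$, then (13) makes the summand of (25) negative outside a finite set. The right side is then bounded above uniformly in $k$. The left side tends to infinity, which is a contradiction.

*Step 4: excluding $\theta=1$.* We treat all $\theta\in[1/2,1]$ together, with constants independent of $\theta$, since Theorem 2 needs the same estimate.

By Lemma 5, the critical pair of order $m-1$ on the same ray is $\theta'(\nu_1,\nu_2)$ for some $\theta'>1$. Lemma 6, applied with order $m-1$, gives
$$\pi(N^{m-2})\le C,\qquad\Psi_{m-2}(z)\le CN(z)^{m-1},\qquad\mathrm E_o\tau\le C. \tag{26}$$
By Hölder's inequality,
$$\Psi_{m-2+\eta}\le\Psi_{m-2}^{1-\eta}\,\Psi_{m-1}^{\eta}\le CN^{m-1}\Psi_{m-1}^\eta.$$

Choose $\rho\ge1$ such that $1/\gamma\le r^\rho$ for all $\theta\in[1/2,1]$. Then choose any $0<\eta\le1/(2\rho)$. With $w=r^k$, (24) and (26) give $\Psi_{m-1}(z_k)\le Cw^\rho M$. Divide (25) by $N(z_k)^{m-1}\ge1$, and use (13) and $N(z_k)\ge w$. We obtain
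$$w\le C(1-\theta)\,w^\rho M+C\,w^{1/2}M^\eta \tag{27}$$
for every power $w$ of $r$ that is at least a constant $w_0$. If $\theta=1$, this fails for large $w$. Hence $\theta<1$. □

**Proof of Theorem 2.** Let $1/2\le\theta<1$ and $m=s+1$. By Lemma 1, it suffices to estimate $M=\pi(N^{m-1})$, which is finite and at least 1.

For the upper bound, apply (F3) to (22) with $\varepsilon=1$ and any $\eta\in(0,1)$. Hölder's inequality and (26) give
$$c(1-\theta)M\le C\pi(N^{m-2+\eta})\le CM^\eta.$$
Thus $M\le C(1-\theta)^{-1/(1-\eta)}$.

For the lower bound, take $w$ in (27) to be the smallest power of $r$ that is at least $\max(w_0,(2CM^\eta)^2)$. The last term of (27) is then at most $w/2$, and $w=O(M^{2\eta})$. Hence $1\le C(1-\theta)M^{1+2\rho\eta}$.

Since $\rho$ is fixed and $\eta$ can be arbitrarily small, the two bounds prove the theorem. □

## APPENDIX IV. PROOF OF THEOREM 3

Write $R=r^K$, and let $D_K$ denote the drift with cutoff phase $K$. The constants below do not depend on $K$.

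**Part 1).** Let $m=s+1$, and take $L$ from (23), with $\eta=1/2$. Condition (4) and Lemma 5 give $\Phi_1(\lambda_1)\Phi_1(\lambda_2)<1$. Since $\Phi_1(x)=x/(q-x)$, this means $\hat\lambda<q<1$.

The cutoff alters a transition only when a collision occurs at $w=R$. This has probability at most $1/(uR)$. Compare the resulting state with the one that $K=\infty$ would produce:

- $V$ and $U_2$ are no larger, since they are nondecreasing in $u$ and $w$.
- $d$ is smaller by at most one, so $g$ is larger by at most $Cu/R$.
- $w^{-1/2}$ is larger by at most $R^{-1/2}$.

Consequently (19) still holds, while (23) and (20) become
$$D_KL\le-cN^{m-1}+C+CR^{-3/2}N^m, \tag{28}$$
$$D_K\varphi_i\le-c\,(\chi+w^{-3/2})+CR^{-3/2}\qquad\text{whenever }Q_i>0. \tag{29}$$

We construct one more function to cancel the last term of (28). Let $Q=A+B$, and note that
$$N^m\le Q^m+mwN^{m-1}. \tag{30}$$
A slot is a success with probability at least $1-\mathbf 1_{\{A=0\}}-\mathbf 1_{\{u>1\}}-1/w$. Hence
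$$D_KQ^{m+1}\le(m+1)Q^m\Big(\hat\lambda-1+\mathbf 1_{\{A=0\}}+\mathbf 1_{\{u>1\}}+\frac1w\Big)+CN^{m-1}.$$
Let $G_1$ be the function $U_2$ with $m+1$ in place of $m$. By (19) and (30),
$$D_KG_1\le-c\,\mathbf 1_{\{u>1\}}Q^m+CQ^m/w+CN^{m-1}.$$
Let $G_2=R\sum_iQ_i^m\varphi_i$. We have $Rw^{-3/2}\ge1/w$, and $R\chi\ge1$ when $A=0<B$. By (29),
$$D_KG_2\le-c\,Q^m\Big(\mathbf 1_{\{A=0\}}+\frac1w\Big)+CR^{-1/2}Q^m+CRN^{m-1}.$$

Set $G=Q^{m+1}+C_1G_1+C_2G_2$, choosing first $C_1$ and then $C_2$ large enough. Since $\hat\lambda<1$, the last three inequalities and (30) give, for all large $K$,
$$D_KG\le-cN^m+CRN^{m-1}.$$
Combining this with (28), for a large enough constant $C_3$,
$$D_K\big(L+C_3R^{-3/2}G\big)\le-\big(c-CR^{-1/2}\big)N^{m-1}+C.$$
For all large $K$, the coefficient in parentheses is at least $c/2$. Since $m\ge2$, (F2) and (F3) show that the chain is positive recurrent with $\pi(N^s)\le C$. Lemma 1 completes this part.

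**Part 2).** Suppose that $\mathrm E[T^s]$ is bounded along a sequence $K\to\infty$, and let $\pi_K$ be the corresponding stationary distributions. By Lemma 1, $\pi_K(N^s)$ is bounded. The distributions are therefore tight, and a subsequence converges pointwise to a probability distribution $\pi$. Fatou's lemma gives $\pi(N^s)<\infty$.

Let $\mathbf P$ be the transition kernel for $K=\infty$. From any fixed state, the kernel with cutoff $K$ agrees with $\mathbf P$ once $K$ is large. Fatou's lemma applied to the balance equations gives $\pi\ge\pi\mathbf P$. Both sides have total mass one, so they are equal.

The network with $K=\infty$ is thus positive recurrent, and it has $\mathrm E[T^s]<\infty$ by Lemma 1. By Theorem 1, (4) holds. □

## REFERENCES

[1] L. Dai and T. T. Lee, "Buffered Aloha with *K*-Exponential Backoff, Part II: Delay analysis," arXiv:0907.4254, 2009.

[2] T. T. Lee and L. Dai, "Buffered Aloha with *K*-Exponential Backoff, Part I: Stability and throughput analysis," arXiv:0907.4251, 2009.

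[3] S. C. Liew, Y. J. Zhang, and D. R. Chen, "Bounded mean-delay throughput and non-starvation conditions in Aloha network," arXiv:0801.4054, 2008.

[4] B. S. Tsybakov and V. A. Mikhailov, "Ergodicity of a slotted ALOHA system," *Probl. Inf. Transm.*, vol. 15, 1979.

[5] M. Sidi and A. Segall, "Two interfering queues in packet-radio networks," *IEEE Trans. Commun.*, vol. 31, 1983.

[6] J. Goodman, A. G. Greenberg, N. Madras, and P. March, "Stability of binary exponential backoff," *J. ACM*, vol. 35, 1988.

[7] H. Al-Ammal, L. A. Goldberg, and P. MacKenzie, "An improved stability bound for binary exponential backoff," *Theory Comput. Syst.*, vol. 34, pp. 229–244, 2001.

[8] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, 1996.

[9] F. Borgonovo and M. Cesana, "On stability and maximum throughput of exponential backoff mechanisms with two users," in *Proc. ACM PM2HW2N*, 2008.

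[10] L. Barletta and F. Borgonovo, "Stability and instability conditions for slotted Aloha with exponential backoff," arXiv:1702.00991, 2017.

[11] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[12] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[13] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[14] I. MacPhee, M. Menshikov, D. Petritis, and S. Popov, "A Markov chain model of a polling system with parameter regeneration," *Ann. Appl. Probab.*, vol. 17, 2007.

[15] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
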